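# UNIVERSAL $L_1$ ORACLE INEQUALITIES FOR IDEAL VARIABLE KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical prescriptions for a variable bandwidth, such as Abramson's square root law, involve the unknown density. They define *ideal* estimates, whose rates are known to be attainable from the data under smoothness assumptions. We show that for sample point estimates no assumption on the density is needed. For every regular kernel and bandwidth law, we construct data-based bandwidths whose expected $L_1$ error is at most a constant times that of the ideal estimate, for all densities on $\mathbb R^d$ and all sample sizes. The law itself can be selected from a Vapnik-Chervonenkis class at an additive cost of order $\sqrt{\log n/n}$. For balloon estimates the corresponding statement is false: whichever negative power of the density serves as the bandwidth, every estimate loses a power of $n$ against the ideal one.

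*Index Terms* — Variable kernel estimate, ideal estimate, square root law, pilot estimate, shatter coefficient.

*AMS Classification*: 62G05, 62G07.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R^d$, let $K$ be a kernel, and write $K_h(x)=h^{-d}K(x/h)$. The ordinary kernel estimate $n^{-1}\sum_iK_h(x-X_i)$ smooths at a single scale, which cannot suit both a sharp mode and a long tail. The traditional remedy makes the bandwidth a decreasing function of the density. There are two ways of doing so.

The first reads the density at the point of estimation and gives the *balloon* form
$$b^*_{n,\alpha,\beta}(x)=\frac1n\sum_{i=1}^nK_{\alpha f(x)^{-\beta}}(x-X_i),\qquad \alpha,\beta>0, \tag{1.1}$$
with the limiting value $0$ where $f(x)=0$. For $\beta=1/d$ this is the population version of the nearest neighbor bandwidth (Loftsgaarden and Quesenberry, 1965; Terrell and Scott, 1992).

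The second reads the density at the observations and gives the *sample point* form
$$f^*_{n,\phi}(x)=\frac1n\sum_{i=1}^nK_{\phi(X_i,f(X_i))}(x-X_i). \tag{1.2}$$
We call $\phi$ a *bandwidth law*. The law $\phi(y,t)=\alpha t^{-1/d}$ underlies the proposal of Breiman, Meisel and Purcell (1977), and $\phi(y,t)=\alpha t^{-1/2}$ is the square root law of Abramson (1982).

Both (1.1) and (1.2) use $f$, and they are therefore called *ideal* estimates. In practice a pilot estimate is substituted for $f$, and the effect of this substitution has been studied for smooth densities. Hall and Marron (1988) and Hall, Hu and Marron (1995) treat a fixed point when $f$ has four bounded derivatives. Giné and Sang (2010, 2013) obtain optimal uniform rates for such densities on bounded sets where $f$ stays away from zero. Their second paper covers the clipped law of McKay (1993) in every dimension. Nakarmi and Sang (2017) prove central limit theorems. Even in this regular setting, the pilot contributes an error of the same order as that of the ideal estimate.

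Guarantees valid for *all* densities come from the combinatorial method of Devroye and Lugosi (2001), which Berlinet, Biau and Rouvière (2005) apply to piecewise parametric bandwidth functions. Three of their four examples start from an ideal bandwidth and replace $f$ by a pilot computed from a second sample. Their benchmark is thus the best estimate built on the available pilots, and the comparison with the ideal estimate is left open. A positive answer cannot be taken for granted, since Devroye and Lugosi (2000) show that an oracle free to choose any function $h(x)$ cannot be matched. The ideal estimate (1.2) also has unobservable information at its disposal, namely the $n$ exact values $f(X_i)$. As $f$ varies, its bandwidth ranges over a class of functions with no smoothness and infinite Vapnik-Chervonenkis dimension.

We prove that this information is worth no more than a constant factor. Under regularity conditions on $K$ and $\phi$ only, we construct statistics $\hat t_1,\dots,\hat t_n$ such that the density
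$$f_n(x)=\frac1n\sum_{i=1}^nK_{\phi(X_i,\hat t_i)}(x-X_i) \tag{1.3}$$
satisfies
$$\sup_{n\ge1}\ \sup_f\ \frac{\mathbf E\int|f_n-f|}{\mathbf E\int|f^*_{n,\phi}-f|}<\infty,$$
where $f$ ranges over all densities on $\mathbb R^d$. To our knowledge, no such comparison was available for any of the classical laws. We also show how to select $\phi$ from the data. Finally, we prove that the two forms of variable kernel estimates behave in opposite ways: for every $\beta>0$, no estimate can match (1.1).

Section 2 constructs the pilot. The main results are stated in Section 3 and illustrated in Section 4. The proofs are collected in Section 5.

## 2 Automatic pilot construction

We write $\|\cdot\|$ for the $L_1$ norm, $|x|$ for the Euclidean norm, $|B|$ for Lebesgue measure and $\mu$ for the distribution of $X_1$. Balls are closed. Put
$$W(x)=(1+|x|)^{-d-1}.$$
Throughout, $K$ is a probability density such that $K^{1/d}$ is Lipschitz and, for some $A<\infty$,
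$$K+|\nabla K^{1/d}|^d\le AW^2\quad\text{almost everywhere}. \tag{2.1}$$
This holds for the Gaussian kernel and for kernels proportional to $(1-|x|^2)_+^p$ with $p\ge d$. In particular, it holds for the Epanechnikov kernel on the line.

A measurable law $\phi:\mathbb R^d\times(0,\infty)\to(0,\infty)$ is called *$\Gamma$-regular* if each function $\psi_y(s)=\log\phi(y,e^s)$ is differentiable, with
$$|\psi_y'(s)|\le\Gamma,\qquad|\psi_y'(s)-\psi_y'(s')|\le\Gamma|s-s'|. \tag{2.2}$$
The size of $\phi$ and its dependence on $y$ are unrestricted, and $\phi$ may vary with $n$. For instance, $a(y)t^{-\gamma}$ is $\Gamma$-regular for every positive measurable $a$ and every $|\gamma|\le\Gamma$. The *ideal risk* is
$$R_n(\phi,f)=\mathbf E\|f^*_{n,\phi}-f\|.$$
Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $d$, $K$ and $\Gamma$.

Fix a $\Gamma$-regular law $\phi$, and let $k=\lfloor2d\Gamma\rfloor+1$. The pilot uses four independent blocks of $m\ge k$ observations.

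**Step 1: an order of magnitude.** Let $r_k(y)$ be the distance from $y$ to its $k$th nearest neighbor in the first block, and set
$$\tau(y)=\frac1{m\,|B(y,r_k(y))|}.$$

**Step 2: a histogram.** From the second block $Y_1,\dots,Y_m$, form
$$\hat S(x)=\frac1m\Big(\sum_{i=1}^mW_{\phi(Y_i,\tau(Y_i))}(x-Y_i)^2\Big)^{1/2}.$$
Let $B_0$ be the smallest ball centered at the origin that contains the first block. Cover $B_0$ by balls $B_1,\dots,B_N$ such that
$$\frac{\|W\|}{4m}<\int_{B_j}\hat S<\frac{\|W\|}{m},\qquad\sum_{j=1}^N\mathbf 1_{B_j}\le N_d, \tag{2.3}$$
where $N_d$ is the Besicovitch constant. Put $P_j=B_j\setminus\bigcup_{1\le l<j}B_l$ and discard the cells of volume zero. Let $\tilde f$ be the histogram of the third block on these cells, extended by zero.

**Step 3: a correction.** Define elements of $L_1$ by
$$F_y(t)=tK_{\phi(y,t)}(\cdot-y),\qquad F_y(0)=0.$$
The map $t\mapsto F_y(t)$ is continuously differentiable on $(0,\infty)$, and there is $\eta\in(0,1/4]$, depending only on $K$ and $\Gamma$, such that
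$$\|F_y'(t)-F_y'(t')\|\le1/2\quad\text{whenever }|t-t'|\le\eta t'. \tag{2.4}$$
Let $L_y=F_y'(\tilde f(y))$, with $L_y=0$ if $\tilde f(y)=0$. Using the fourth block $Y_1',\dots,Y_m'$, define, for integrable $g\ge0$,
$$T(g)=\int\big[F_y(g(y))-g(y)L_y\big]\,\mathrm dy+\frac1m\sum_{i=1}^mL_{Y_i'}.$$
Let $\Pi$ denote pointwise truncation to the band
$$\mathcal G=\{g:(1-\eta)\tilde f\le g\le(1+\eta)\tilde f\}.$$
The map $\Pi T$ is a contraction of $\mathcal G$. Let $\hat g$ be its fixed point. The pilot is $g_{m,\phi}=\hat g/\|\hat g\|$, or $K$ if $\hat g=0$.

The assertions made in this description are verified in Section 5.

**Proposition 2.1** *For every density $f$, every $\Gamma$-regular law $\phi$ and every $m\ge k$,*
$$\mathbf E\|g_{m,\phi}-f\|\le C\,R_m(\phi,f).$$

The idea is as follows. Since $k$ is fixed, $\tau$ is not consistent. It is nevertheless accurate enough for $\hat S$ to measure the local fluctuations of the ideal estimate. A Poincaré-type inequality then shows that $f$ lies in the band $\mathcal G$, up to an $L_1$ error of the order of the ideal risk. Finally, $T(f)-f$ is the bias of the ideal estimate plus a noise term of the same order as its risk. Hence $f$ is nearly a fixed point of a contraction that is computed from the data.

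Covering by balls of equal mass is a device of Rozenblum (1972) in spectral theory. Linearization in the pilot appears as an analytical tool in Hall and Marron (1988). Its use as a correction follows the one-step principle of semiparametric estimation.

## 3 Competing with an ideal variable kernel estimate

Take $m=\lfloor n/4\rfloor$. Choose positive rationals $\hat t_1,\dots,\hat t_n$ that minimize, to within $1/n$, the $L_1$ distance between (1.3) and $g_{m,\phi}$. If $m<k$, take $\hat t_i=1$.

**Theorem 3.1** *Let $\phi$ be $\Gamma$-regular. For every density $f$ on $\mathbb R^d$ and every $n\ge1$, the resulting estimate satisfies*
$$\mathbf E\int|f_n-f|\le C\,\mathbf E\int|f^*_{n,\phi}-f|.$$
*If $g_{m,\phi}$ is computed from an independent sample, the same bound holds for the plain substitution $\hat t_i=g_{m,\phi}(X_i)$, with zero values replaced by $1$.*

Next, let $\Phi$ be a class of $\Gamma$-regular laws. We take it countable to avoid questions of measurability. In the parametric examples below, passing to a countable dense set of parameters does not change the infimum of the risk. Let $\mathbf S_\Phi(j)$ be the $j$th shatter coefficient of the sets
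$$\{(y,t,r):\phi(y,t)\ge r\},\qquad\phi\in\Phi,$$
that is, the largest number of subsets they can cut from $j$ points.

**Theorem 3.2** *There is an estimate of the form (1.3), with a data-based choice of $\phi\in\Phi$ and of $\hat t_1,\dots,\hat t_n$, such that for every density $f$ and every $n\ge1$,*
$$\mathbf E\int|f_n-f|\le C\inf_{\phi\in\Phi}\mathbf E\int|f^*_{n,\phi}-f|+C\sqrt{\frac{\log2\mathbf S_\Phi(n^6)}n}.$$

Only the complexity of the *laws* enters this bound. The class of functions $y\mapsto\phi(y,f(y))$, with $f$ unknown, plays no role. For a Vapnik-Chervonenkis class the last term is $O(\sqrt{\log n/n})$. The following variant of the fixed bandwidth lower bound of Devroye and Penrod (1984) shows that such a term is negligible in standard situations.

**Proposition 3.1** *Let $K$ be symmetric, and let $f$ be bounded with bounded support. There is $c_f>0$ such that $R_n(\phi,f)\ge c_fn^{-2/(d+4)}$ for all $n$ and all laws $\phi$.*

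We now turn to the balloon form. In the next statement an *estimate* is any measurable function of $x$ and the data.

**Theorem 3.3** *Let $K$ be symmetric and $\beta>0$.*

*(i) There is $\kappa>0$ such that, for all large $n$ and every estimate $f_n$, some bounded density $f$ with bounded support satisfies*
$$\mathbf E\int|f_n-f|>n^\kappa\inf_{\alpha>0}\mathbf E\int|b^*_{n,\alpha,\beta}-f|.$$

*(ii) If $\beta=1/d$ and $K(0)>0$, then for all large $n$ and every estimate $f_n$, some such density satisfies*
$$\mathbf E\int|f_n-f|\ge\frac14\qquad\text{and}\qquad\inf_{\alpha>0}\mathbf E\int|b^*_{n,\alpha,\beta}-f|\le Cn^{-1/3}.$$

Like the impossibility theorem of Devroye and Lugosi (2000), this result exploits zero-bias bandwidths (Sain and Scott, 2002). Their oracle chooses an arbitrary function $h(x)$, whereas ours follows a fixed classical formula and chooses a single number.

The positive results have some limitations. The constant $C$ is not optimized, condition (2.1) excludes the naive kernel, and the bandwidths are not allowed to depend on the point of estimation.

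## 4 Examples

**Example 1** Consider the power laws $\alpha t^{-\gamma}$ with $\alpha>0$ and $0\le\gamma\le1$. They include the fixed bandwidth and the laws of Abramson and of Breiman, Meisel and Purcell. The associated sets are half-planes in $(\log t,\log r)$, so $\mathbf S_\Phi(j)\le(j+1)^3$. Hence a single estimate satisfies, for all $f$ and $n\ge2$,
$$\mathbf E\int|f_n-f|\le C\inf_{\alpha,\gamma}\mathbf E\int\Big|\frac1n\sum_{i=1}^nK_{\alpha f(X_i)^{-\gamma}}(\cdot-X_i)-f\Big|+C\sqrt{\frac{\log n}n}.$$
McKay's clipped laws have the form $\alpha\,p(t/t_0)^{-1/2}$, where $p\ge1$ is twice continuously differentiable on $[0,\infty)$ and $p(s)=s$ for large $s$. They are $\Gamma$-regular with $\Gamma$ depending only on $p$. Theorem 3.1 therefore holds uniformly in $\alpha$ and in the clipping level $t_0$.

**Example 2** The sample point models of Berlinet, Biau and Rouvière (2005) can be combined with the true density. Fix $\gamma$ and let
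$$\phi(y,t)=t^{-\gamma}\sum_{j=1}^r\varphi(y,\theta_j)\mathbf 1_{Q_j}(y).$$
Here $\varphi$ is a polynomial of degree at most $\ell$ in $\theta_j\in\mathbb R^p$, the parameters are restricted so that $\varphi>0$, and the cells of the partition $Q_1,\dots,Q_r$ belong to a countable class $\mathcal Q$. The sign pattern bound of Bartlett, Maiorov and Meir (1998), applied cell by cell, gives
$$\mathbf S_\Phi(j)\le\big[2(2\ell)^p(j+1)^p\,\mathbf S_{\mathcal Q}(j)\big]^r.$$
For rectangular cells, the additive term in Theorem 3.2 is $O\big(\sqrt{rp\log(\ell n)/n}\big)$.

**Example 3** The shape of the law can be learned as well. Let $\Phi_\Gamma$ consist of *all* $\Gamma$-regular laws that depend on $t$ only. Apply the entropy bound of Kolmogorov and Tikhomirov (1961) for functions with a Lipschitz derivative on each unit interval. It provides $\phi_1,\dots,\phi_M\in\Phi_\Gamma$, with $\log M\le Cn^{1/5}\log n$, such that every $\log\phi$ is within $n^{-2/5}$ of some $\log(\alpha\phi_l)$ on $[1/n,n]$.

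The class $\{\alpha\phi_l\}$ has $j$th shatter coefficient at most $M(j+1)$. Theorem 3.2 and inequality (5.1) below yield
$$\mathbf E\int|f_n-f|\le C\inf_{\phi\in\Phi_\Gamma}R_n(\phi,f)+C\frac{\sqrt{\log n}}{n^{2/5}}+C\,\mathbf P\{f(X_1)\notin[1/n,n]\}.$$
Suppose that $d\ge2$ and $K$ is symmetric. By Proposition 3.1, every bounded density with bounded support then satisfies
$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_n-f|}{\inf_{\phi\in\Phi_\Gamma}R_n(\phi,f)}\le C.$$

**Example 4** The usual pilot does not satisfy Theorem 3.1. Suppose $K(0)>0$ and take the law $\alpha t^{-1/d}$. Let $f$ be the equal mixture of the uniform densities on two disjoint balls of radii $1$ and $\rho$. The ideal bandwidths on these balls are $\varepsilon$ and $\varepsilon\rho$, with $\varepsilon$ proportional to $\alpha$. For $\varepsilon=n^{-1/(d+2)}$, the ideal risk is $O(n^{-1/(d+2)})$ uniformly in $\rho$.

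Now use as pilot a kernel estimate computed from the same sample with a single bandwidth $h_0$. Its values at the observations lie between $K(0)/(nh_0^d)$ and $A/h_0^d$. The final bandwidths are therefore within a factor $Cn^{1/d}$ of one another, however $\alpha$ and $h_0$ are chosen. Either all are at most $\sqrt\rho$, or all are at least $c\sqrt\rho\,n^{-1/d}$. As $\rho\to\infty$, the estimate misses the large ball in the first case and the small ball in the second. Its $L_1$ error is thus at least $1-o(1)$.

## 5 Proofs

We use three classical results.

- *Besicovitch's theorem* (Mattila, 1995, Chapter 2). If every point of a bounded set is the center of a given ball, then countably many of these balls cover the set with overlap at most $N_d$. Consequently, for integrable $e\ge0$, the points $y$ at which $\int_{B(y,r)}e>\varepsilon\mu(B(y,r))$ for some $r$ have $\mu$-measure at most $N_d\|e\|/\varepsilon$.
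- *The Fefferman-Stein inequality* (1971). If $\mathcal M$ is the Hardy-Littlewood maximal operator and $1<p,q<\infty$, then $\int(\sum_i(\mathcal Mg_i)^q)^{p/q}\le C_{p,q,d}\int(\sum_i|g_i|^q)^{p/q}$.
- *The Marcinkiewicz-Zygmund inequality.* Independent centered variables satisfy $\mathbf E|\sum_i\xi_i|\ge c\,\mathbf E(\sum_i\xi_i^2)^{1/2}$.

**Verification of the construction.** By (2.1), $|\nabla K|\le dAW^2$. Hence $\dot K(x)=-dK(x)-x\cdot\nabla K(x)$ satisfies $|\dot K|\le CW$. The map $s\mapsto K_{e^s}$ is continuously differentiable in $L_1$, with derivative $\dot K_{e^s}$. In particular,
$$\|K_h-K_{h'}\|\le\min\big(2,\,C|\log(h/h')|\big). \tag{5.1}$$
Since $W_h(x)=h(h+|x|)^{-d-1}$, we have $|\partial\log W_h/\partial\log h|\le d$. Therefore
$$W_{\phi(y,t')}\le\max(t/t',t'/t)^{d\Gamma}\,W_{\phi(y,t)}. \tag{5.2}$$
Moreover,
$$F_y'(t)=\big(K+\psi_y'(\log t)\dot K\big)_{\phi(y,t)}(\cdot-y),\qquad|F_y'(t)|\le CW_{\phi(y,t)}(\cdot-y). \tag{5.3}$$
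Property (2.4) follows from (2.2), (5.3) and the continuity of dilations in $L_1$.

By (5.3), $T$ is $C$-Lipschitz on the nonnegative functions in $L_1$. By (2.4), it is $\frac12$-Lipschitz on $\mathcal G$. As $\Pi$ is $1$-Lipschitz, $\Pi T$ is a contraction of the closed set $\mathcal G$.

Finally, $\|W\|/m\le\|\hat S\|\le\|W\|$. Every point of $B_0$ is thus the center of a ball on which $\hat S$ has integral $\|W\|/(2m)$. Besicovitch's theorem extracts a cover, which is finite because $\hat S$ is integrable. A slight enlargement gives balls with rational centers and radii that still satisfy (2.3). Taking the first such cover in a fixed enumeration makes the choice measurable.

**Notation.** Fix $f$ and $\phi$, and put $h(y)=\phi(y,f(y))$. Write
$$K_i=K_{h(X_i)}(\cdot-X_i),\qquad W_i=W_{h(X_i)}(\cdot-X_i),$$
$$R_n=R_n(\phi,f),\qquad b=\|\mathbf EK_i-f\|,\qquad V_n=\frac1n\,\mathbf E\int\Big(\sum_{i=1}^nW_i^2\Big)^{1/2}.$$
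The first lemma holds for every measurable $h$.

**Lemma 5.1** *(i) If $|L(x,y)|\le aW_{h(y)}(x-y)$, then*
$$\mathbf E\Big\|\frac1n\sum_{i=1}^nL(\cdot,X_i)-\mathbf EL(\cdot,X_1)\Big\|\le2aV_n.$$

*(ii) $c\,(b+V_n+n^{-1/2})\le R_n\le C(b+V_n)$.*

*(iii) $R_m\le C(n/m)R_n$ for $m\le n$.*

**Proof** Symmetrization gives $\mathbf E|\sum(\xi_i-\mathbf E\xi_i)|\le2\mathbf E(\sum\xi_i^2)^{1/2}$ for independent $\xi_i$. Integrating in $x$ proves (i) and the upper bound in (ii).

Let $g=\mathbf EK_i$. Jensen's inequality gives $b\le R_n$, so $\mathbf E\|f^*_{n,\phi}-g\|\le2R_n$. By the Marcinkiewicz-Zygmund inequality,
$$\frac1n\,\mathbf E\int\Big(\sum_i(K_i-g)^2\Big)^{1/2}\le CR_n. \tag{5.4}$$
By Cauchy-Schwarz, the left side is at least $n^{-1/2}(R_1-b)$. Hence $R_1\le C\sqrt n\,R_n$.

We claim that $R_1\ge c$. Choose $\rho>0$ with $\int_{B(0,\rho)}K\le1/8$, and let
$$\delta=\inf\{\|K_s(\cdot-y)-K\|:|y|\ge\rho,\ s>0\}.$$
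This norm is continuous in $(y,s)$, vanishes only at $(0,1)$, and tends to $2$ as $|y|+|\log s|\to\infty$. Thus $\delta>0$.

The set $E=\{y:\|K_{h(y)}(\cdot-y)-f\|\le2R_1\}$ has $\mu(E)\ge1/2$. After a translation and a dilation, we may assume that $0\in E$ and $h(0)=1$. If $R_1\le1/8$, then $\mu(B(0,\rho))\le3/8$. So $E$ contains a point outside $B(0,\rho)$, which gives $\delta\le4R_1$. This proves the claim, and with it $R_n\ge cn^{-1/2}$.

Inequality (5.4) now gives
$$\frac1n\,\mathbf E\int\Big(\sum_iK_i^2\Big)^{1/2}\le CR_n+n^{-1/2}\le CR_n.$$
Let $p=1+1/d$. Since $\mathcal M(K^{1/p})(x)\ge c(1+|x|)^{-d}$, scaling shows that $W_i\le C(\mathcal MK_i^{1/p})^p$. The Fefferman-Stein inequality with $q=2p$ yields
$$\int\Big(\sum_iW_i^2\Big)^{1/2}\le C\int\Big(\sum_iK_i^2\Big)^{1/2}.$$
Hence $V_n\le CR_n$, which completes (ii). Part (iii) follows from (ii) and $mV_m\le nV_n$. ■

The next lemma is the Poincaré-type inequality. It is deterministic and puts no restriction on the bandwidths.

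**Lemma 5.2** *For any finite family of points $y_i$ and bandwidths $h_i$, put $K_i=K_{h_i}(\cdot-y_i)$, $W_i=W_{h_i}(\cdot-y_i)$ and*
$$G=\frac1m\sum_iK_i,\qquad S=\frac1m\Big(\sum_iW_i^2\Big)^{1/2}.$$
*For every ball $B$ there is a decomposition $G=G_1+G_2$ into nonnegative functions with the following properties. If $\omega$ is the oscillation of $G_1^{1/d}$ on $B$, then*
$$\omega^d+G_2(x)\le Cm|B|\,S(x)^2\quad(x\in B),\qquad\int_BG_2\le Cm\Big(\int_BS\Big)^2. \tag{5.5}$$
*Moreover, with $c_B=\inf_BG_1$, for every $\delta>0$,*
$$\int_B\big(|G-c_B|-\delta c_B\big)_+\le C_\delta\,m\Big(\int_BS\Big)^2. \tag{5.6}$$

**Proof** Let $r$ be the radius of $B$, and put $\rho_i=h_i+\operatorname{dist}(y_i,B)$. Place the terms with $\rho_i\ge r$ in $G_1$ and the others in $G_2$.

On $B$ we have $\rho_i\le h_i+|x-y_i|\le\rho_i+2r$. If $\rho_i\ge r$, then $W_i$ varies on $B$ by a factor of at most $3^{d+1}$. Condition (2.1) scales to $|\nabla K_i^{1/d}|^d\le AW_i^2$. Hence, for $x,z,z'\in B$,
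$$|K_i(z)^{1/d}-K_i(z')^{1/d}|^d\le Cr^dW_i(x)^2.$$
The triangle inequality in $\ell^d$ gives
$$\omega^d\le\frac{Cr^d}m\sum_iW_i(x)^2=Cr^dmS(x)^2.$$

If $\rho_i<r$, then $K_i\le Ah_i^dW_i^2\le Ar^dW_i^2$. This proves the pointwise bound on $G_2$. For such an index we also have
$$\int_BK_i\le A\int_{1+|u|\ge\rho_i/h_i}W(u)^2\,\mathrm du\le C(h_i/\rho_i)^2.$$
The ball $B$ contains a ball of radius $\rho_i$ that includes the point of $B$ nearest to $y_i$. On this smaller ball $h_i+|x-y_i|\le3\rho_i$, so $\int_BW_i\ge ch_i/\rho_i$. By Minkowski's inequality,
$$\int_BG_2\le\frac Cm\sum_i\Big(\int_BW_i\Big)^2\le Cm\Big(\int_BS\Big)^2.$$

Finally, $c_B\le G_1\le(c_B^{1/d}+\omega)^d\le(1+\delta)c_B+C_\delta\omega^d$ on $B$. Also,
$$|B|\,\omega^d\le Cm\big(|B|\inf_BS\big)^2\le Cm\Big(\int_BS\Big)^2.$$
Together with the bound on $\int_BG_2$, these inequalities give (5.6). ■

For $f(y)>0$, let $\lambda(y)=\max\{\tau(y)/f(y),\,f(y)/\tau(y)\}$ be the error factor of Step 1.

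**Lemma 5.3** *There is a nonrandom measurable function $\Lambda\ge1$ such that $\int\Lambda^{-1}\,\mathrm d\mu\le CR_m$ and*
$$\mathbf P\{\lambda(y)>s\}\le Cs^{-k}\qquad\text{for }1\le s\le\Lambda(y).$$

**Proof** By Lemma 5.1, we can fix a realization $G$ of $f^*_{m,\phi}$, with its function $S$ as in Lemma 5.2, such that $e=|G-f|+S$ satisfies $\|e\|\le CR_m$.

Let $\varepsilon>0$ be a small constant. Let $U$ be the set of $y$ such that $f(y)>0$, $e(y)\le\varepsilon f(y)$, and $\int_Be\le\varepsilon\mu(B)$ for every ball $B$ centered at $y$. Besicovitch's theorem gives $\mu(U^c)\le C\|e\|/\varepsilon$. Set $\Lambda=f/S\ge1/\varepsilon$ on $U$ and $\Lambda=1$ elsewhere. Then
$$\int\Lambda^{-1}\,\mathrm d\mu\le\|S\|+\mu(U^c)\le CR_m.$$

The tail bound is trivial outside $U$, so let $y\in U$. For $B=B(y,r)$, put
$$v=mf(y)|B|,\qquad p=m\mu(B).$$
If $v\le\Lambda(y)$, then $m|B|S(y)^2=vf(y)/\Lambda(y)^2\le\varepsilon f(y)$. For $\varepsilon$ small enough, (5.5) at $x=y$ therefore gives $f(y)/2\le G_1\le2f(y)$ on $B$. We also have $|p-m\int_BG|\le\varepsilon p$ and $m\int_BG_2\le C\varepsilon^2p^2$. Hence
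$$p\ge v/4,\qquad p\le2v+\varepsilon p+C\varepsilon^2p^2.$$
For small $\varepsilon$, the second inequality shows that $p\le8$ implies $p\le4v$. In particular, $p\notin(4,8]$ when $v\le1$. Since $p$ is continuous in $r$ and starts from zero, $p\le4v$ whenever $v\le1$.

The event $\{f(y)/\tau(y)\le v\}$ says that $B$ contains at least $k$ points of the first block. The number $\nu$ of such points is binomial with mean $p$. Thus
$$\mathbf P\{\nu\ge k\}\le p^k\le(4v)^k\qquad(v\le1),$$
$$\mathbf P\{\nu<k\}\le\mathbf E\exp(k-\nu)\le\exp(k-v/8)\qquad(v\le\Lambda(y)).$$
Take $v=1/s$ in the first bound and $v=s$ in the second. ■

Let
$$D=\int\big(|f-\tilde f|-\eta\tilde f\big)_+=\|f-\Pi f\|,\qquad\mathcal E=\{|f-\tilde f|>\tilde f/2\}.$$
On $\mathcal E$ we have $f\le3|f-\tilde f|\le6(|f-\tilde f|-\eta\tilde f)$. Hence
$$\mu(\mathcal E)\le6D. \tag{5.7}$$

**Lemma 5.4** *The histogram of Step 2 satisfies $\mathbf E\{D+N/m\}\le CR_m$.*

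**Proof** Here $K_i$ and $W_i$ are centered at $Y_i$ and use the ideal bandwidth $h(Y_i)$. Put $\lambda_i=\lambda(Y_i)$ and $I=\{i:\lambda_i\le\Lambda(Y_i)\}$, and define
$$G=\frac1m\sum_{i\in I}K_i,\qquad S=\frac1m\Big(\sum_{i\in I}W_i^2\Big)^{1/2},\qquad S^+=\frac1m\Big(\sum_{i\in I}\lambda_i^{2d\Gamma}W_i^2\Big)^{1/2}.$$
Lemma 5.3 gives $\mathbf E\operatorname{Card}(I^c)\le CmR_m$, and so $\mathbf E\|G-f\|\le CR_m$. Since $k>2d\Gamma$, it also gives
$$\mathbf E\big\{\lambda(y)^{2d\Gamma}\mathbf 1_{[\lambda(y)\le\Lambda(y)]}\big\}\le C.$$
Jensen's inequality, applied conditionally on the second block, yields $\mathbf E\|S^+\|\le CV_m\le CR_m$.

By (5.2), $\|\hat S\|\le\|S^+\|+\|W\|\operatorname{Card}(I^c)/m$. By (2.3), $N\le Cm\|\hat S\|$. Thus $\mathbf EN\le CmR_m$.

Inequality (5.2) and Cauchy-Schwarz also give $S^2\le\hat S\,S^+$ pointwise. Using Cauchy-Schwarz again, and then (2.3), we obtain
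$$\sum_{j=1}^Nm\Big(\int_{B_j}S\Big)^2\le\sum_{j=1}^Nm\int_{B_j}\hat S\int_{B_j}S^+\le C\|S^+\|.$$
Take $\delta=\eta/8$, let $c_j=c_{B_j}$ be as in Lemma 5.2, and put $a_j=\int_{P_j}(|f-c_j|-\delta c_j)_+$. By (5.6),
$$\mathbf E\sum_ja_j\le\mathbf E\|f-G\|+C\,\mathbf E\|S^+\|\le CR_m.$$

Let $\mu_m$ be the empirical measure of the third block, and put
$$z_j=\big(|\mu_m(P_j)-\mu(P_j)|-\delta\mu(P_j)\big)_+.$$
Since $(u-a)_+\le u^2/(4a)$, the expectation of $z_j$ given the first two blocks is at most $1/(4\delta m)$. Hence $\mathbf E\sum_jz_j\le CR_m$.

We have $|\mu(P_j)-c_j|P_j||\le\delta c_j|P_j|+a_j$. With $e_j=(2a_j+z_j)/|P_j|$, it follows that $|\tilde f-c_j|\le3\delta c_j+e_j$ on $P_j$. In particular, $c_j\le2\tilde f+2e_j$ there. Therefore, on $P_j$,
$$|f-\tilde f|\le(|f-c_j|-\delta c_j)_++4\delta c_j+e_j\le(|f-c_j|-\delta c_j)_++\eta\tilde f+2e_j.$$
Integration gives
$$D\le\mu(B_0^c)+\sum_j(5a_j+2z_j).$$
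Finally, $\mathbf E\mu(B_0^c)=1/(m+1)\le CR_m$. ■

**Proof of Proposition 2.1** Since $\hat g=\Pi T\hat g$,
$$\|\hat g-\Pi f\|\le\|T\hat g-T\Pi f\|+\|T\Pi f-Tf\|+\|Tf-f\|\le\tfrac12\|\hat g-\Pi f\|+CD+\|Tf-f\|.$$
Thus $\|\hat g-f\|\le CD+2\|Tf-f\|$. Now
$$Tf-f=\big(\mathbf Ef^*_{m,\phi}-f\big)+\Big(\frac1m\sum_iL_{Y_i'}-\int L_y\,\mathrm d\mu(y)\Big).$$
The first term has norm $b$.

For the second term, condition on the first three blocks and split $L_y$ according to whether $y\in\mathcal E$. For $y\notin\mathcal E$ with $f(y)>0$, (5.2) and (5.3) give $|L_y|\le CW_{h(y)}(\cdot-y)$. By Lemma 5.1(i), this part has expected norm at most $CV_m$. The other part has expected norm at most $C\mu(\mathcal E)\le CD$.

Lemmas 5.1 and 5.4 now give $\mathbf E\|\hat g-f\|\le CR_m$. Normalizing $\hat g$ at most doubles its error. ■

**Proof of Theorem 3.1** If $m<k$, the bound follows from $R_n\ge cn^{-1/2}$. Otherwise, note that the ideal estimate is of the form (1.3), and that by (5.1) the restriction to rational $\hat t_i$ does not change the infimum. Hence
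$$\|f_n-f\|\le2\|g_{m,\phi}-f\|+\|f^*_{n,\phi}-f\|+1/n. \tag{5.8}$$
Proposition 2.1 and Lemma 5.1 give the first assertion.

For an independent pilot $g$, (5.1) and (2.2) bound the conditional expectation of $\|f_n-f^*_{n,\phi}\|$ by
$$C\int\min\big(1,|\log(g/f)|\big)f\le2C\|g-f\|.$$
The second assertion follows. ■

**Proof of Theorem 3.2** Use eight blocks of size $m=\lfloor n/8\rfloor$. We may assume that $m$ exceeds a large constant, since the bound is otherwise trivial.

*The procedure.* Compute $\tau$ from the first block. With the second block $Z_1,\dots,Z_m$, define
$$\mathcal T_p=\bigcup_{a=1}^m\big[m^{-p}\tau(Z_a),\,m^p\tau(Z_a)\big],\qquad\mathcal N=\mathcal T_7\cap\{e^{j/m}:j\in\mathbb Z\}.$$
Then $\operatorname{Card}\mathcal N\le m(14m\log m+1)$, so $m(\operatorname{Card}\mathcal N)^2\le n^6$. Say that two laws $\phi,\phi'$ *agree at $y$* if
$$\mathbf 1_{[\phi(y,t)\ge s^{-1/d}]}=\mathbf 1_{[\phi'(y,t)\ge s^{-1/d}]}\qquad\text{for all }s,t\in\mathcal N.$$
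Agreement at all points of the third block divides $\Phi$ into at most $M=\mathbf S_\Phi(n^6)$ classes. Keep one representative $\phi'$ of each class, and compute $g_{m,\phi'}$ from the next four blocks.

With the last block, select one of these densities, say $g$, by the minimum distance method of Yatracos (1985). Finally, choose a law in $\Phi$ and rationals $\hat t_i$ that minimize the distance from (1.3) to $g$, to within $1/n$.

Fix $\phi\in\Phi$, with $h$ and $R_m$ as before. We show that its representative has almost the same ideal risk.

*The values of $f$ are covered.* By Lemma 5.4, we can fix a nonrandom histogram $\tilde f$ with $D+N/m\le CR_m$. Let
$$P_j^*=\{y\in P_j\setminus\mathcal E:f(y)>0,\ \lambda(y)\le m\}.$$
These sets depend on the first block only. By (5.7) and Lemma 5.3, the expected mass outside their union is at most $CR_m+C/m$.

If $P_j^*$ contains some $Z_a$, then $f$ is within a factor $3m\le m^2$ of $\tau(Z_a)$ on $P_j^*$. The sets containing no $Z_a$ have expected total mass
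$$\mathbf E\sum_j\mu(P_j^*)\big(1-\mu(P_j^*)\big)^m\le N/m.$$
Thus the set $U=\{x:f(x)\in\mathcal T_2\}$ satisfies
$$\mathbf E\mu(U^c)\le CR_m. \tag{5.9}$$

*The ideal bandwidths are covered.* Let $G=m^{-1}\sum_iK_i$ be an independent copy of $f^*_{m,\phi}$, with bandwidths $h_i$. Put $I=\{i:h_i^{-d}\notin\mathcal T_6\}$. If $i\in I$ and $x\in U$, then $f(x)h_i^d\notin[m^{-4},m^4]$. The set $\{f>m^4h_i^{-d}\}$ has volume at most $m^{-4}h_i^d$. Hence
$$\int_U\min(K_i,f)\le Am^{-4}+\int\min(K,m^{-4})\le Am^{-4}+m^{-2}\int\sqrt K\le Cm^{-2}.$$
With $G_I=m^{-1}\sum_{i\in I}K_i$, we have $G_I\le\min(G_I,f)+|G-f|$. Integration gives
$$\operatorname{Card}(I)/m\le\mu(U^c)+C/m+\|G-f\|.$$
Taking expectations, we obtain
$$\mathbf E\mu\{y:h(y)^{-d}\notin\mathcal T_6\}\le CR_m. \tag{5.10}$$

*The representative is close.* Let $\Delta(\phi')$ be the set of points at which $\phi$ and $\phi'$ do not agree. Given the first two blocks, the class $\{\Delta(\phi'):\phi'\in\Phi\}$ has $m$th shatter coefficient at most $M$. For a class with this property, the Vapnik-Chervonenkis inequality bounds the expected uniform deviation of the empirical measure by $C\sqrt{\log(2M)/m}$ (Devroye and Lugosi, 2001, Chapter 3).

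From now on, let $\phi'$ be the representative of $\phi$. Then $\Delta(\phi')$ contains no point of the third block, so
$$\mathbf E\mu(\Delta(\phi'))\le C\sqrt{\log(2M)/m}. \tag{5.11}$$

Let $y$ lie outside the exceptional sets in (5.9)–(5.11). Choose $t\in\mathcal N$ with $|\log(t/f(y))|\le1/m$. Then $\phi(y,t)^{-d}$ lies in an interval $(e^{j/m},e^{(j+1)/m}]$ whose endpoints belong to $\mathcal N$. By agreement, so does $\phi'(y,t)^{-d}$. Consequently,
$$\big|\log\phi'(y,f(y))-\log\phi(y,f(y))\big|\le(2\Gamma+1)/m.$$
By (5.1),
$$\mathbf ER_m(\phi',f)\le CR_m+C\sqrt{\log(2M)/m}.$$

*Conclusion.* The minimum distance choice among $M$ fixed densities has expected error at most three times the smallest error plus $C\sqrt{\log(2M)/m}$ (Devroye and Lugosi, 2001, Chapter 6). Applying Proposition 2.1 conditionally on the first three blocks, we get
$$\mathbf E\|g-f\|\le CR_m+C\sqrt{\log(2M)/m}.$$
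Inequality (5.8) holds with $g$ in place of $g_{m,\phi}$. Lemma 5.1(iii) finishes the proof, since $\phi\in\Phi$ was arbitrary. ■

**Proof of Proposition 3.1** Constants may depend on $f$ in this proof. Choose $\xi\ne0$ such that $\cos(\xi\cdot y)\ge1/2$ on the support of $f$. The characteristic function $\hat K$ is real and satisfies $1-\hat K(s\xi)\ge c\min(1,s^2)$. Integrating the bias against $\cos(\xi\cdot x)$ gives
$$R_n\ge b\ge\mathbf E\big\{(1-\hat K(h(X_1)\xi))\cos(\xi\cdot X_1)\big\}\ge c\,\mathbf E\min(1,h(X_1)^2).$$
We may assume that $R_n$ is smaller than a suitable constant. Then $\mathbf P\{h(X_1)\le r\}\ge1/2$ for $r=C\sqrt{R_n}$.

Partition $\mathbb R^d$ into cubes $Q$ of side $r$. Let $\nu_Q$ count the $X_i\in Q$ with $h(X_i)\le r$. Each of these points has $\int_QW_i\ge c$, so Minkowski's inequality gives $V_n\ge cn^{-1}\sum_Q\mathbf E\sqrt{\nu_Q}$. By Hölder's inequality,
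$$\mathbf E\sqrt{\nu_Q}\ge\frac{\mathbf E\nu_Q}{\sqrt{1+\mathbf E\nu_Q}}.$$
Since $\mathbf E\nu_Q\le Cnr^d$ and $\sum_Q\mathbf E\nu_Q\ge n/2$, Lemma 5.1 yields $R_n\ge c(1+nR_n^{d/2})^{-1/2}$. The result follows. ■

For Theorem 3.3, put $H(s)=\alpha s^{-\beta}$, and let $u$ be a bounded density with bounded support. On $\{u>0\}$ define
$$t(x)=\max\Big(u(x),\ \sup\{s>0:(u*K_{H(s)})(x)\ge s\}\Big),\qquad g(x)=(u*K_{H(t(x))})(x),$$
with $\sup\emptyset=0$. We have $u\le t\le\sup u$. By continuity in $s$, we also have $g\le t$, with equality wherever $t>u$. All integrals in the next lemma are over $\{u>0\}$.

**Lemma 5.5** *Fix $n,\alpha,\beta$ and $u$. There are random densities $f^{(J)}$, $J\ge1$, bounded by $2\sup u$ and vanishing where $u$ does, with the following properties. When $f=f^{(J)}$ and the expectation includes the draw of $f$,*
$$\limsup_{J\to\infty}\mathbf E\|b^*_{n,\alpha,\beta}-f\|\le\int_{\{t=u\}}(u-g)+\sqrt{\frac A{n\alpha^d}}\int u\,t^{(\beta d-1)/2}, \tag{5.12}$$
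*whereas every estimate satisfies*
$$\liminf_{J\to\infty}\mathbf E\|f_n-f\|\ge\int\min(u,t-u). \tag{5.13}$$

**Proof** Attach independent uniform variables $\omega_Q$ on $[0,1]$ to the cubes of a grid of side $1/J$. Let $Q(x)$ be the cube containing $x$. Set
$$F(x)=t(x)\mathbf 1_{[\omega_{Q(x)}\le u(x)/t(x)]}$$
on $\{u>0\}$, and $F=0$ elsewhere. For bounded measurable $\varphi$, the variable $\int\varphi F$ has mean $\int\varphi u$ and variance $O(J^{-d})$. In particular, $\|F\|\to1$ in probability. Let $f^{(J)}=F/\|F\|$ if $\|F\|\ge1/2$, and $f^{(J)}=u$ otherwise.

The ideal estimate makes no error where $f(x)=0$. Elsewhere, with $h=H(f(x))$, its mean absolute error given $f$ is at most
$$|(f*K_h)(x)-f(x)|+\sqrt{\frac{A\,(f*K_h)(x)}{nh^d}}.$$
This quantity is bounded uniformly in $J$ and $x$. The event $\{F(x)>0\}$ has probability $u(x)/t(x)$. On it, $f(x)\to t(x)$ and $(f*K_h)(x)\to g(x)$ in probability. Bounded convergence bounds the left side of (5.12) by
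$$\int\frac ut\Big[t-g+\sqrt{\frac{At^{1+\beta d}}{n\alpha^d}}\Big],$$
which equals its right side.

For (5.13), we may assume that $0\le f_n\le2\sup u$, since truncation does not increase the error. Fix $x$ with $u(x)>0$. As $\|F\|$ is bounded and tends to one,
$$\mathbf E|f_n(x)-f(x)|=\int\mathbf E\Big\{|f_n(x;x_1,\dots,x_n)-F(x)|\prod_{i=1}^nF(x_i)\Big\}\,\mathrm dx_1\cdots\mathrm dx_n+o(1).$$
Restrict the integral to $x_1,\dots,x_n\notin Q(x)$. The product is then independent of $F(x)$, and $\mathbf E|a-F(x)|\ge\min(u,t-u)(x)$ for every real $a$. The integral of the expected product is $\mathbf E(\int_{Q(x)^c}F)^n$, which tends to one. Fatou's lemma gives (5.13). ■

**Proof of Theorem 3.3** Constants may depend on $\beta$ in this proof.

(i) Take $u(x)=c_0(1-|x|^2)_+$ and $\alpha=n^{-1/(d+4)}$. Choose $\theta$ with
$$\frac1{1+\beta}<\theta<\min\Big(1,\frac2{1+2\beta}\Big).$$
The kernel is symmetric and has a finite second moment, so $u*K_h\ge u-Ch^2$. On $\{t=u\}$ we therefore have
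$$u-g\le\min\big(u,\,C\alpha^2u^{-2\beta}\big)\le C\alpha^{2\theta}u^{1-\theta(1+2\beta)}.$$
The last power of $u$ is integrable on the unit ball. The second term in (5.12) is at most $C(n\alpha^d)^{-1/2}=C\alpha^2$, because $u\le t\le c_0$. The right side of (5.12) is thus at most $C\alpha^{2\theta}$.

For $1/2\le|x|<1$,
$$u(x+hz)+u(x-hz)\ge c_0\big(2h|x\cdot z|-h^2|z|^2\big).$$
Hence $(u*K_h)(x)\ge c_1h$ for all small $h$, uniformly in such $x$. Let $s=(c_1\alpha)^{1/(1+\beta)}$, so that $c_1H(s)=s$. For large $n$, it follows that $t\ge s$ on this annulus. The right side of (5.13) is then at least
$$\int_{\{u\le s/2\}}u\ge c\,\alpha^{2/(1+\beta)}.$$
Take any $\kappa$ with $0<\kappa<\frac2{d+4}\big(\theta-\frac1{1+\beta}\big)$. For large $n$, and then large $J$, the average risk of $f_n$ exceeds $n^\kappa$ times the average ideal risk. Some realization of $f^{(J)}$ satisfies the same inequality.

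(ii) Take $\alpha^d=n^{-1/3}$ and
$$u(x)=\frac{c_2}{L|x|^d}\mathbf 1_{[1<|x|<e^L]},$$
where $1/c_2$ is the area of the unit sphere. For $1<|x|<e^L$, the ball $B(0,|x|)$ has $u$-mass $(\log|x|)/L$.

Choose $M$ and $c_3>0$ such that $K\ge c_3$ on $B(0,2/M)$, and put $L=2c_2M^d/\alpha^d$. With $h=M|x|$,
$$h^d\,(u*K_h)(x)\ge c_3(\log|x|)/L.$$
This is at least $\alpha^d$ outside a set of $u$-mass $\alpha^d/c_3$. Outside that set, $t(x)\ge\alpha^d/h^d=2u(x)$. The right side of (5.12) is therefore at most $Cn^{-1/3}$, and that of (5.13) is at least $1-Cn^{-1/3}$.

Replace $f_n$ by its normalized positive part, or by $K$ when normalization is impossible. This at most doubles the error and makes it at most $2$. For large $n$ and $J$, the new estimate has average risk at least $3/4$. Its risk is therefore at least $1/2$ with probability at least $1/6$ over $f^{(J)}$. By Markov's inequality, the ideal risk exceeds seven times its average with probability at most $1/7$. Some realization of $f^{(J)}$ thus has both required properties. ■
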